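\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\RBM}{\mathrm{RBM}}
\newcommand{\Thr}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Superlinear Storage Capacity in\\ Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a restricted Boltzmann machine can store many more patterns than it has hidden units, and we quantify how many. To represent all distributions on $k$ given patterns of $n$ bits, known constructions use order $k$ hidden units, while parameter counting only demands $k/n$. For $k$ random patterns with $n^{C}\le k\le 2^n/n^4$, where $C$ is an absolute constant, we prove that the required number is $\Omega(k/\log k)$ and $O\bigl((k/\log k)\log(2n/\log k)\bigr)$. These bounds determine the order whenever $k$ is exponential in $n$, and they differ by at most a factor $O(\log n)$ otherwise. In particular, parameter counting gives the right order if and only if $\log k=\Omega(n)$. The construction embeds a coin-weighing design in the low-temperature free energy of the hidden layer. Finally, we obtain the exact order $\Theta(k/\log k)$, from polynomial $k$ upward, for two further tasks: completing random patterns from their first halves, and storing worst-case patterns with the help of a second hidden layer of width $2n$.
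\end{abstract}

\section{Introduction}

Energy-based networks store data by making the desired configurations more probable than all others \citep{hopfield,ackley}. The restricted Boltzmann machine (RBM), in which $n$ visible bits interact only through $m$ hidden bits, is the basic latent-variable model of this kind \citep{smolensky,freund} and the building block of deep Boltzmann machines \citep{salakhutdinov}. A first question about any such model is how large a training set it can fit exactly. Given $k$ patterns, how many hidden units are needed to assign them arbitrary probabilities while leaving no mass anywhere else?

\citet{leroux} proved that $k+1$ hidden units suffice. \citet{montufaray} let one unit serve two adjacent patterns, which saves at most a factor of two. \citet{montufarrauh} showed that a unit can control many interaction coefficients at once, and deduced that $O(2^n\log n/n)$ units suffice for all distributions on $n$ bits. This improves on order $k$ only for supports of more than $2^n/n$ points. An RBM can also have exponentially many modes \citep{montufarmorton}, but their positions cannot be prescribed independently. Recent work separates shallow from deep machines in terms of what they represent with polynomial resources \citep{reinhart}. We refer to \citet{review} for a survey of expressive power, including the attainable supports.

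These results leave the storage question open by a factor of $n$. An RBM has about $mn$ real parameters, and its dimension is as large as this count permits \citep{cueto,kronecker}. Dimension therefore rules out only machines with fewer than about $k/n$ hidden units. For sparse unstructured supports, we know of no earlier construction with $o(k)$ units. One difficulty is that each hidden unit adds a convex function to the log-probability, so that the usual memorization constructions for feedforward networks, which subtract neurons from one another, are unavailable.

This paper develops a way around that difficulty. We give the hidden layer large background weights whose total contribution is constant, and then perturb them. At low temperature the resulting changes in free energy fill a linear space, in which units can be subtracted freely. Inside this space we build a triangular system that pins down $\Omega(\log k)$ bits of a pattern for each parameter used. Several ingredients have precedents. The linear pieces of the zero-temperature free energy, and their connection with Hamming codes, were studied by \citet{cueto}. \citet{montufarrauh} exploit the linear regime of a hidden unit, and \citet{martens} simulate negative output weights by cancelling convex terms. The triangular system adapts the coin-weighing designs of \citet{lindstrom} and \citet{cantor}. What is new is a design of this type made of linear threshold functions, whose diagonal entries approximate parabolas, together with its use to carve out prescribed supports.

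Let $m(S)$ be the number of hidden units needed to represent all distributions on a set $S$. We prove that for $k$ random patterns with $n^{C}\le k\le 2^n/n^4$, with high probability,
\begin{align}\label{eq:main}
\frac{k}{20\log k}\;\le\; m(S)\;\le\; O\!\left(\frac{k}{\log k}\,\log\frac{2n}{\log k}\right).
\end{align}
One unit per pattern is thus suboptimal by an unbounded factor as soon as $k$ is superpolynomial. The parameter count $k/n$ is attained up to a constant when $\log k=\Omega(n)$, and it is unattainable when $\log k=o(n)$. We do not remove the last logarithm in \eqref{eq:main} for subexponential $k$. We do remove it when half of each pattern is supplied as an input, and also when a narrow second hidden layer is allowed, in which case the patterns may be arbitrary. In both settings $m$ hidden units hold $\Theta(m\log m)$ patterns.

The remaining sections make these statements precise. We begin by reducing storage to linear algebra. We then give the construction, apply it to supervised and deep machines, and prove the lower bounds.

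\section{The Free-Energy Foundation for Pattern Storage}

We first fix the storage problem and then replace the machine by a linear space of functions.

\subsection{From Gibbs Distributions to Stored Sets}

Write $Q_n=\{0,1\}^n$.

\begin{definition}[Restricted Boltzmann Machine]
Let $a_0,\dots,a_m$ be affine functions on $\R^n$. The RBM with these parameters has energy $-a_0(x)-\sum_j\eta_ja_j(x)$ on $(x,\eta)\in Q_n\times Q_m$. Its visible distribution is
\begin{align}
p(x)\propto\exp\Bigl(a_0(x)+\sum_{j=1}^m\ln\bigl(1+e^{a_j(x)}\bigr)\Bigr).
\end{align}
We write $\RBM_{n,m}$ for the closure of the set of these distributions. It increases with $m$, since a unit with $a_j=0$ has no effect.
\end{definition}

\begin{definition}[Storage Number]
An architecture \emph{stores} $S\subseteq Q_n$ if every distribution supported in $S$ is a limit of its visible distributions. The storage number $m(S)$ is the least $m$ for which the RBM with $m$ hidden units stores $S$.
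\end{definition}

\subsection{Standing Conventions}\label{sec:conventions}

\paragraph{Notation.} We write $\log$ for the binary logarithm, $[a]_+=\max(a,0)$, and $|u|$ for the number of ones in $u$. The inequality $u\ge u_0$ is coordinatewise. The Hamming distance $\dist(x,c)$ is affine in $x$ for fixed $c$. A \emph{threshold function} is a function $\one[a>0]$ with $a$ affine and nowhere zero on the cube. The indicator of a subcube $K$ is a threshold function, and it equals $[1-2\dist(x,K)]_+$. A function of some of the coordinates is also regarded as a function of all of them. For $S\subseteq Q_n$, the set of length-$t$ prefixes of its points is $S_t$.

\paragraph{Scales.} Throughout, $n$ exceeds a sufficiently large absolute constant and $n^{2500}\le k\le 2^n$. We have not optimized any constant. Put
\begin{align}\label{eq:scales}
\ell=\Bigl\lfloor\frac{\log k}{250}\Bigr\rfloor,\qquad r=200\ell,\qquad\text{so that}\qquad 2^\ell\ge n^8,\qquad \frac kn\ge 2^{r+\ell}.
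\end{align}
\emph{Random patterns} are independent uniform points $X^1,\dots,X^k$ of $Q_n$. \emph{With high probability} means with probability tending to one as $n\to\infty$, uniformly over the stated range of $k$.

\subsection{Balanced Families and Their Response Spaces}

\begin{definition}[Balanced Family and Cost]
A list $a_1,\dots,a_m$ of affine functions is \emph{balanced} if none of them vanishes at a point of $Q_n$ and $\sum_j[a_j]_+$ is constant on $Q_n$. Its \emph{response space} is
\begin{align}
\Bigl\{\,b_0+\sum_{j=1}^m\one[a_j>0]\,b_j\;:\;b_0,\dots,b_m\text{ affine}\Bigr\}.
\end{align}
For a linear space $V$ of functions on $Q_n$, let $\cost(V)$ be the least size of a balanced family whose response space contains $V$.
\end{definition}

Concatenating balanced families shows that $\cost(V+V')\le\cost(V)+\cost(V')$. Appending unused coordinates does not increase the cost.

\begin{proposition}[Low-Temperature Linearization]\label{prop:linear}
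For every $f\in V$, the distribution proportional to $e^{f}$ belongs to $\RBM_{n,\cost(V)}$.
\end{proposition}

\begin{proof}
Write $f=b_0+\sum_j\one[a_j>0]b_j$ for a balanced family of size $\cost(V)$. Consider the RBM with parameters $b_0$ and $a_j/T+b_j$. Since $a_j(x)\ne0$ on the cube,
\begin{align}
\ln\bigl(1+e^{a_j(x)/T+b_j(x)}\bigr)-\frac{[a_j(x)]_+}{T}\;\longrightarrow\;\one[a_j(x)>0]\,b_j(x)\qquad\text{as }T\downarrow0.
\end{align}
The subtracted terms sum to a constant, which normalization removes.
\end{proof}

Balancing a family can be expensive. The next lemma pays for it once and spreads the expense over many copies.

\begin{lemma}[Replication]\label{lem:replication}
Let $A$ and $B$ be disjoint sets of coordinates, and let $\Thr$ be a set of threshold functions of $x_A$. The span of the functions
\begin{align}
\one[x_B=y]\,\sigma(x_A)\,b(x),\qquad y\in\{0,1\}^B,\quad\sigma\in\Thr,\quad b\text{ affine},
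\end{align}
has cost at most $2^{|B|}|\Thr|+2^{|A|}$.
\end{lemma}

\begin{proof}
Write $\sigma=\one[a_\sigma>0]$, and take $\Lambda$ larger than all values of all $|a_\sigma|$. For each $\sigma$ and $y$, include the affine function $a_\sigma(x_A)-\Lambda\dist(x_B,y)$. It has no zero on the cube, and its threshold function is $\one[x_B=y]\sigma(x_A)$. The positive parts of these functions sum to $\Phi(x_A)=\sum_\sigma[a_\sigma(x_A)]_+$.

Choose $M>\max\Phi$. For each $w\in\{0,1\}^A$, also include $(M-\Phi(w))(1-2\dist(x_A,w))$. These functions have no zeros on the cube, and their positive parts sum to $M-\Phi(x_A)$. The whole family is balanced.
\end{proof}

\subsection{Isolating a Set of Patterns}

\begin{definition}[Isolation]
Let $S\subseteq X\subseteq Q_n$. A linear space $V$ \emph{isolates $S$ in $X$} if some $f\in V$ is zero on $S$ and positive on $X\setminus S$, and if every real function on $S$ is the restriction of an element of $V$.
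\end{definition}

\begin{lemma}[From Isolation to Storage]\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] If $V$ isolates $S$ in $Q_n$, then $m(S)\le\cost(V)$.
\item[(b)] Let $S\subseteq Y\subseteq X$. If $V$ isolates $S$ in $Y$ and contains a function that is zero on $Y$ and positive on $X\setminus Y$, then $V$ isolates $S$ in $X$.
\item[(c)] If $V$ isolates $S'$ in $Q_n$ and $S'\subseteq S$, then $m(S)\le\cost(V)+(n+1)|S\setminus S'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the function in the definition of isolation.

(a) If $p$ has support exactly $S$, choose $g\in V$ equal to $\ln p$ on $S$. The distribution proportional to $e^{g-\Lambda f}$ tends to $p$ as $\Lambda\to\infty$, so Proposition~\ref{prop:linear} applies. Distributions with smaller support follow by closure.

(b) Add a large multiple of the given function to $f$.

(c) Fix $x\in Q_n$. The cube is partitioned into $\{x\}$ and $n$ subcubes, according to the first coordinate that differs from $x$. The functions $1-2\dist(\cdot,K)$, with $K$ ranging over these parts, form a balanced family. Hence the span of the indicator of $x$ has cost at most $n+1$. Adjoining these indicators for all $x\in S\setminus S'$ lets us change the values at those points freely, so the enlarged space isolates $S$ in $Q_n$.
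\end{proof}

\begin{lemma}[Triangular Criterion]\label{lem:triangular}
Let $S\subseteq X$, and partition $X$ into possibly empty cells $C_1,\dots,C_N$, each containing at most one point of $S$. Suppose that for each $i$ there are $E_i,F_i\in V$ such that
\begin{enumerate}
\item[(i)] $E_i$ and $F_i$ vanish on $C_j$ for every $j>i$;
\item[(ii)] $E_i=1$ on $C_i$, while $F_i$ is zero on $C_i\cap S$ and positive on $C_i\setminus S$.
\end{enumerate}
Then $V$ isolates $S$ in $X$.
\end{lemma}

\begin{proof}
On $S$, the functions $E_i$ of the occupied cells form a triangular matrix with unit diagonal. This gives the interpolation property.

Set $f_{N+1}=0$. For $i=N,\dots,1$ in turn, put
\begin{align}
f_i=f_{i+1}-\gamma_iE_i+\Lambda_iF_i,
\end{align}
where $\gamma_i$ is the value of $f_{i+1}$ at the point of $C_i\cap S$, or zero if there is no such point. For large $\Lambda_i$, the function $f_i$ is zero on $C_i\cap S$ and positive on $C_i\setminus S$. By (i), it agrees with $f_{i+1}$ on all later cells. Thus $f_1$ is zero on $S$ and positive on $X\setminus S$.
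\end{proof}

\section{Exact Storage of Random Patterns}\label{sec:storage}

We now construct the functions required by Lemma~\ref{lem:triangular}. Think of $u\in Q_r$ as an address and of $v$ as a block of at most $\ell$ bits. Selecting an arbitrary value of $v$ at each address appears to need a separate function for each address and each bit. The following lemma uses only ten functions per address. The price is interference at larger addresses, which the triangular criterion tolerates.

\begin{lemma}[Threshold Coin-Weighing Design]\label{lem:design}
Let $1\le\ell'\le\ell$. There is a set $\Thr$ of at most $10\cdot2^r$ threshold functions of $(u,v)\in Q_r\times Q_{\ell'}$ with the following properties. It contains $\one[u=u_0]$ for every $u_0$. For every $(u_0,v_0)$, its linear span contains a function $G_{u_0,v_0}$ such that
\begin{enumerate}
\item[(i)] $G_{u_0,v_0}(u,v)=0$ unless $u\ge u_0$;
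\item[(ii)] $G_{u_0,v_0}(u_0,v_0)=0$, and $G_{u_0,v_0}(u_0,v)>0$ for all $v\ne v_0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:design}. The lemma uses only scalar combinations of threshold functions. The affine multiplier in Lemma~\ref{lem:replication} is still free, and we use it to serve many patterns at each address.

\subsection{Extending Prefixes}

\begin{definition}[Independent Prefixes]
For $d\le t$, a set $S$ is \emph{$(d,t)$-independent} if its points have distinct length-$t$ prefixes, and the elements of $S_t$ with any given length-$d$ prefix are affinely independent. This property persists when $t$ is increased.
\end{definition}

\begin{lemma}[Prefix Extension]\label{lem:extension}
Let $t_1<\dots<t_N=n'$, with $N\ge2$ and $t_{i+1}-t_i\le\ell$. Suppose that $S\subseteq Q_{n'}$ is $(d_i,t_i)$-independent, with $d_i\ge r+\ell$, for each $i<N$. Then a space of cost at most $11\sum_{i<N}2^{d_i}$ isolates $S$ in $S_{t_1}\times Q_{n'-t_1}$.
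\end{lemma}

\begin{proof}
Fix $i$, and abbreviate $d=d_i$, $t=t_i$ and $t'=t_{i+1}$. In $Q_{t'}$, let $u$ denote the first $r$ coordinates, $y$ the next $d-r$, and $v$ the last $t'-t$. Take $\Thr$ from Lemma~\ref{lem:design}, and apply Lemma~\ref{lem:replication} with $x_A=(u,v)$ and $x_B=y$. The resulting space $V_i$ satisfies
\begin{align}
\cost(V_i)\le 2^{d-r}\cdot10\cdot2^r+2^{r+\ell}\le11\cdot2^d.
\end{align}

For $p\in S_t$, let $(u_p,y_p)$ be its first $d$ coordinates. The cell $C_p=\{p\}\times Q_{t'-t}$ contains exactly one point $(p,v_p)$ of $S_{t'}$. Order the cells by nonincreasing $|u_p|$. By independence, there is an affine function $b_p$ of the first $t$ coordinates that equals one at $p$ and zero at the other elements of $S_t$ with prefix $(u_p,y_p)$. The space $V_i$ contains
\begin{align}
E_p=\one[y=y_p]\,\one[u=u_p]\,b_p,\qquad F_p=\one[y=y_p]\,G_{u_p,v_p}(u,v)\,b_p.
\end{align}
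Both functions vanish on $C_{p'}$ unless $y_{p'}=y_p$ and $u_{p'}\ge u_p$. If $C_{p'}$ is a later cell, these conditions force $u_{p'}=u_p$, and then $b_p(p')=0$. On $C_p$ we have $E_p=1$ and $F_p=G_{u_p,v_p}(u_p,v)$. By Lemma~\ref{lem:triangular}, $V_i$ isolates $S_{t'}$ in $S_t\times Q_{t'-t}$.

Now put $Y_i=S_{t_i}\times Q_{n'-t_i}$. The space $V_{N-1}$ isolates $S$ in $Y_{N-1}$, and each $V_i$ contains a function that is zero on $Y_{i+1}$ and positive on $Y_i\setminus Y_{i+1}$. Repeated use of Lemma~\ref{lem:basic}(b) shows that $\sum_iV_i$ isolates $S$ in $Y_1$.
\end{proof}

\begin{lemma}[Random Prefixes Are Independent]\label{lem:independent}
Let $4\le\tau\le n$, and let $d$ be the integer with $4k/\tau\le2^d<8k/\tau$. Then $d\ge r+\ell$. If $d+\tau\le t\le n$, one can delete from $k$ random patterns an expected number of at most $k2^{-\tau/2}$ so that the remaining ones form a $(d,t)$-independent set.
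\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:scales}. Call coordinates $d+1,\dots,d+\tau$ of a pattern its tag. Delete a pattern if its tag lies in the affine hull of the tags of the other patterns with the same length-$d$ prefix. Among the remaining patterns with any given prefix, the tags are affinely independent, which gives $(d,t)$-independence.

Fix a pattern, and let $N$ be the number of others sharing its prefix. The affine hull of their tags has dimension at most $N$. It therefore contains at most $2^N$ points of $Q_\tau$, because some set of at most $N$ coordinates determines the rest. The fixed pattern has an independent uniform tag, so it is deleted with probability at most
\begin{align}
2^{-\tau}\,\E\,2^N=2^{-\tau}(1+2^{-d})^{k-1}\le2^{-\tau}e^{\tau/4}\le2^{-\tau/2}.
\end{align}
\end{proof}

\subsection{The Initial Prefix}

Lemma~\ref{lem:extension} needs prefixes that already distinguish the patterns. To create them, we peel a sparse graph, as in the perfect hashing scheme of \citet{czech}.

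Write a point of $Q_{s+2\ell'}$ as $(w,v^1,v^2)$, with $w\in Q_s$ and $v^1,v^2\in Q_{\ell'}$. A \emph{line} is a set obtained by fixing $w$ and one of the two blocks $v^1,v^2$. Each point lies on exactly two lines, one in each direction. A set $U\subseteq Q_{s+2\ell'}$ is therefore the edge set of a bipartite graph whose vertices are all the lines.

\begin{lemma}[Isolating a Forest]\label{lem:forest}
Let $1\le\ell'\le\ell$ and $s\ge r+3\ell$. If the graph of $U$ is a forest, then a space of cost at most $62\cdot2^{s+\ell'}/\ell$ isolates $U$ in $Q_{s+2\ell'}$.
\end{lemma}

\begin{proof}
Choose $L\in[\ell,2\ell]$ with $L+1$ a power of two. The Hamming code partitions $Q_L$ into $2^L/(L+1)$ balls of radius one \citep{hamming}. Let $u$ be the first $r$ coordinates of $w$, and let $z$ be the next $L$. Fix a direction, let $v$ be the block that varies along lines in that direction, and collect in $y$ all coordinates other than $u,z,v$. A line in this direction is specified by a value $(u_0,z_0,y_0)$.

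Take $\Thr$ from Lemma~\ref{lem:design}. For each codeword $c$ and each $\sigma=\one[a_\sigma>0]\in\Thr$, consider
\begin{align}
\one[z=c],\qquad\one[z=c]\,\sigma,\qquad\one[z=c]+\one[\dist(z,c)=1]\,\sigma.
\end{align}
These are threshold functions of $(u,z,v)$. The second is defined by $a_\sigma-\Lambda\dist(z,c)$ and the third by $a_\sigma+\Lambda(1-\dist(z,c))$, for large $\Lambda$. Their span contains $\one[\dist(z,c)\le1]\sigma$. A ball of radius one is affinely independent, so multiplying by a suitable affine function of $z$ gives $\one[z=z_0]\sigma$ for any $z_0$ in the ball. By Lemma~\ref{lem:replication}, all functions $\one[y=y_0]\one[z=z_0]\sigma(u,v)$ lie in a space of cost at most
\begin{align}
2^{s+\ell'-r-L}\cdot3\cdot\frac{2^L}{L+1}\cdot10\cdot2^r+2^{r+L+\ell'}\le\frac{31\cdot2^{s+\ell'}}{\ell}.
\end{align}
Let $V$ be the sum of these spaces over the two directions.

Root each tree of the forest, including the isolated vertices. All lines in one tree share the same $w$. We can therefore order the lines by nonincreasing $|u|$, with children before their parents. Let $C_i$ be the $i$th line with all earlier lines removed. The only point of $U$ that can lie in $C_i$ is the edge joining the $i$th line to its parent.

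Let $(u_0,z_0,y_0)$ specify the $i$th line, and let $E_i\in V$ be its indicator. If $C_i\cap U$ is empty, put $F_i=E_i$. Otherwise, let $v_0$ be the varying block of its point, and put
\begin{align}
F_i=\one[y=y_0]\,\one[z=z_0]\,G_{u_0,v_0}(u,v).
\end{align}
A point of a later cell has $|u|\le|u_0|$ and does not lie on the $i$th line, so both functions vanish there. Lemma~\ref{lem:triangular} completes the proof.
\end{proof}

\subsection{The Storage Bound}

\begin{theorem}[Storage of Random Patterns]\label{thm:storage}
Let $n^{2500}\le k\le2^n/n^4$, and let $S=\{X^1,\dots,X^k\}$ consist of random patterns. With probability at least $1-8/n^2$,
\begin{align}
m(S)=O\!\left(\frac{k}{\log k}\,\log\frac{2n}{\log k}\right),
\end{align}
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Define
\begin{align}
t_0=\lceil\log k\rceil+1,\qquad\ell'=\min(\ell,n-t_0),\qquad s=t_0-\ell',\qquad t_i=\min(t_0+i\ell,\,n).
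\end{align}
Then $2k\le2^{t_0}<4k$, $2^{\ell'}\ge n^4/4$, $s\ge r+3\ell$ and $t_1=s+2\ell'$.

The length-$t_1$ prefixes of the $k$ patterns are the edges of a bipartite multigraph on the lines. A cycle of length $2j$, with $j\ge1$, consists of $2j$ patterns with distinct indices that share $w$, and in which cyclically consecutive patterns agree alternately in $v^1$ and $v^2$. A given sequence of indices has this property with probability $2^{-s(2j-1)-2j\ell'}=2^{s-2jt_0}$. The expected number of cycles is thus at most
\begin{align}
2^s\sum_{j\ge1}\bigl(k2^{-t_0}\bigr)^{2j}\le\frac{2^s}{3}\le\frac{6k}{n^4}.
\end{align}
Delete one pattern from each cycle.

For each $i\ge1$ with $t_i<n$, apply Lemma~\ref{lem:independent} to the original patterns with $\tau=i\ell$ and $t=t_i$. The corresponding $d_i$ satisfies $2^{d_i}<8k/(i\ell)\le2^{t_0}$, so $d_i+\tau\le t_i$ as required. The expected number of these further deletions is at most $k\sum_{i\ge1}2^{-i\ell/2}\le2k/n^4$. By Markov's inequality, with probability at least $1-8/n^2$ we delete at most $k/n^2$ patterns in total.

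Let $S'$ be the set of remaining patterns. The graph of $S'_{t_1}$ is a forest, and $S'$ is $(d_i,t_i)$-independent whenever $i\ge1$ and $t_i<n$. Lemma~\ref{lem:forest} isolates $S'_{t_1}$ in $Q_{t_1}$. If $t_1<n$, Lemma~\ref{lem:extension} isolates $S'$ in $S'_{t_1}\times Q_{n-t_1}$. By Lemma~\ref{lem:basic}(b), the sum of these spaces isolates $S'$ in $Q_n$. Lemma~\ref{lem:basic}(c) now gives
\begin{align}\label{eq:harmonic}
m(S)\le\frac{248k}{\ell}+\sum_{1\le i\le n/\ell}\frac{88k}{i\ell}+\frac{(n+1)k}{n^2}.
\end{align}
Since $\ell=\Theta(\log k)$ and $\log k\le n$, the theorem follows.
\end{proof}

\begin{remark}[Connection to Parameter Counting]
For $k\ge2^{\varepsilon n}$, Theorem~\ref{thm:storage} gives a machine with $O_\varepsilon(k)$ parameters. Specifying the probabilities of the patterns already takes order $k$ parameters. In this regime, specifying the locations of the patterns and suppressing all other states costs only a constant factor more.
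\end{remark}

\section{Connection to Supervised Learning and Deep Machines}\label{sec:supervised}

The harmonic sum in \eqref{eq:harmonic} arises because short prefixes support only small affinely independent groups. It disappears whenever a prefix of length $\Omega(n)$ is available from the start. The first such setting is the supervised one, in which the input units are clamped.

\begin{definition}[Completion Number]
Split each pattern as $X^\mu=(c^\mu,Y^\mu)$, where the cue $c^\mu$ consists of its first $\lceil n/2\rceil$ bits. The completion number $m_{\mathrm{cue}}(S)$ is the least $m$ such that, for every $\varepsilon>0$, some RBM with $m$ hidden units satisfies $p(Y^\mu\mid c^\mu)\ge1-\varepsilon$ for all $\mu$.
\end{definition}

\begin{theorem}[Pattern Completion]\label{thm:cue}
For $k$ random patterns with $n^{2500}\le k\le2^{n/10}$, with high probability $m_{\mathrm{cue}}(S)=O(k/\log k)$.
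\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:independent} with $\tau=\lfloor n/4\rfloor$ and $t=\lceil n/2\rceil$. Here $d\le n/10+1$, so $d+\tau\le t$. The expected number of deletions is at most $k2^{-\tau/2}\le2^{1-n/40}$. With high probability there are none, and $S$ is $(d,t)$-independent.

Apply Lemma~\ref{lem:extension} with $t_1=t$, with at most $n/\ell$ steps, and with $d_i=d$ throughout. It gives a space of cost at most $(n/\ell)\cdot88k/\tau=O(k/\log k)$. This space contains a function $f$ that is zero on $S$ and positive elsewhere on $S_t\times Q_{n-t}$. Under the distribution proportional to $e^{-\Lambda f}$, each conditional probability $p(Y^\mu\mid c^\mu)$ tends to one as $\Lambda\to\infty$. For fixed $\Lambda$ this distribution is strictly positive, so the RBMs of Proposition~\ref{prop:linear} approximate its conditionals as well.
\end{proof}

A second hidden layer can supply its own cues, and then no randomness is needed. Consider the deep Boltzmann machine with $n$ visible units, a first hidden layer of width $m$, and a second hidden layer of width $2n$. It has a bias at every unit and a weight between every two units in consecutive layers. Let $m_{\mathrm{deep}}(n,k)$ be the least $m$ for which it stores every set of at most $k$ patterns.

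\begin{theorem}[Worst-Case Storage with a Narrow Second Layer]\label{thm:deep}
For $n^{2500}\le k\le2^n$, we have $m_{\mathrm{deep}}(n,k)=O(k/\log k)$.
\end{theorem}

\begin{proof}
Let $S$ be nonempty with $|S|\le k$. Choose $d$ with $k/n\le2^d<2k/n$, so that $r+\ell\le d\le n$. A \emph{key} is a pair $(w,z)\in Q_d\times Q_n$ with $|z|=1$. There are at least $k$ keys. Map them onto $S$, and let $\widetilde S\subseteq Q_{d+2n}$ be the graph of this map, with the key written first.

The unit vectors are affinely independent, so $\widetilde S$ is $(d,d+n)$-independent. By Lemma~\ref{lem:extension}, a space of cost at most $11\cdot2^d\lceil n/\ell\rceil=O(k/\log k)$ isolates $\widetilde S$ in the set $\{|z|=1\}$. This set is the zero set of the nonnegative function $(|z|-1)^2$. That function is a constant plus a sum of $n$ terms, each the threshold function $z_i$ times an affine function. By Lemma~\ref{lem:replication} with $|A|=1$ and $B=\emptyset$, adjoining it costs at most $3n$. Lemma~\ref{lem:basic} therefore gives $m(\widetilde S)=O(k/\log k)$.

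Regard the $d+n\le2n$ key units of this RBM as a second hidden layer, padded with disconnected units. Every distribution on $S$ is the marginal of a distribution on $\widetilde S$, so the resulting deep machine stores $S$.
\end{proof}

\section{Information-Theoretic Limits}\label{sec:lower}

We now show that a weight can hold at most about $\log k$ bits of a training set of size $k$, however large or precise that weight is. The argument is the classical method of types \citep{csiszar}, applied to the maximum-likelihood sum of \citet{shtarkov} with the hidden states included.

\begin{lemma}[Likelihood of Random Data]\label{lem:types}
Consider a Boltzmann machine on any fixed graph, with binary units and $D$ weights and biases. Some of its units, possibly none, hold a cue, another $n_y$ hold an output, and the rest are hidden. Fix cues $c^1,\dots,c^k$, and let $Y^1,\dots,Y^k$ be independent and uniform in $Q_{n_y}$. With probability at least $1-2^{-k}$, every parameter vector $\theta\in\R^D$ satisfies
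\begin{align}
\frac1k\sum_{\mu=1}^k\log p_\theta(Y^\mu\mid c^\mu)\le-n_y+1+\frac{D\log(k+1)}{k}.
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbf y$ and $\boldsymbol\eta$ denote sequences of $k$ outputs and $k$ hidden states, and put $P_\theta(\mathbf y,\boldsymbol\eta)=\prod_\mu p_\theta(y^\mu,\eta^\mu\mid c^\mu)$. Each parameter multiplies a statistic with values in $\{0,1\}$. Hence $P_\theta$ depends on $(\mathbf y,\boldsymbol\eta)$ only through the sums of these statistics over $\mu$, which form a vector in $\{0,\dots,k\}^D$. If $N$ pairs share this vector, each has probability at most $1/N$ for every $\theta$. Consequently,
\begin{align}
\sum_{\mathbf y}\sup_\theta\prod_\mu p_\theta(y^\mu\mid c^\mu)\le\sum_{\mathbf y,\boldsymbol\eta}\sup_\theta P_\theta(\mathbf y,\boldsymbol\eta)\le(k+1)^D.
\end{align}
The maximal likelihood thus has expectation at most $2^{-kn_y}(k+1)^D$. By Markov's inequality, it exceeds $2^k$ times this bound with probability at most $2^{-k}$.
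\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
In the ranges of Theorems~\ref{thm:storage}, \ref{thm:cue} and~\ref{thm:deep} respectively, each of $m(S)$, $m_{\mathrm{cue}}(S)$ and $m_{\mathrm{deep}}(n,k)$ is at least $k/(20\log k)$. The first two bounds hold with high probability.
\end{theorem}

\begin{proof}
It suffices to rule out $m=\lfloor k/(20\log k)\rfloor$. For this $m$, each of the architectures satisfies
\begin{align}
D\le(m+1)(3n+1)\le\frac{kn}{6\log k},\qquad\text{and hence}\qquad\frac{D\log(k+1)}{k}\le\frac n5.
\end{align}

For completion, condition on the cues and apply Lemma~\ref{lem:types} with $n_y=\lfloor n/2\rfloor$. With high probability the average log-likelihood stays below $-1$, whereas completion requires it to approach zero.

For storage with $k\le2^{n/2}$, apply the lemma to either architecture with no cue and $n_y=n$. With high probability, the average log-likelihood of the random patterns is at most $1-4n/5<-n/2$, and this bound passes to limits. The uniform distribution on $S$ achieves at least $-\log k\ge-n/2$, so $S$ is not stored.

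For storage with $k>2^{n/2}$, we have $D\le k/3$. The visible distributions are the image of $\R_{>0}^D$ under a rational map, obtained by exponentiating the parameters. They form a semialgebraic set of dimension at most $D$, and taking the closure preserves the dimension \citep[Section~2.8]{bochnak}. Storing $S$ therefore requires $|S|-1\le k/3$. This fails for every set of $k$ patterns, which proves the bound on $m_{\mathrm{deep}}$. For random patterns with $k\le2^n/n^4$, the expected number that repeat an earlier one is at most $k^2/2^n\le k/n^4$. Thus $|S|\ge k/2$ with high probability, and the requirement fails again.
\end{proof}

\begin{remark}[Bits per Weight]
Theorems~\ref{thm:storage}, \ref{thm:cue}, \ref{thm:deep} and~\ref{thm:lower} give \eqref{eq:main}, together with $m_{\mathrm{cue}}(S)=\Theta(k/\log k)$ and $m_{\mathrm{deep}}(n,k)=\Theta(k/\log k)$. In the completion task, a machine with about $mn$ weights holds $\Theta(m\log m)$ outputs of $n/2$ bits, which is $\Theta(\log m)$ bits per weight. The construction with one unit per pattern holds a constant number of bits per weight. A comparable logarithmic gain for feedforward threshold networks with several hidden layers is due to \citet{maass}.
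\end{remark}

\section{Conclusion}

The number of hidden units needed to store $k$ patterns is governed by $k/\log k$. This is the exact order for exponentially many random patterns, for pattern completion, and for worst-case patterns with a narrow second layer. For a single hidden layer without cues, a factor $\log(2n/\log k)$ remains between our bounds, and our upper bound does not cover every set of patterns. Like the earlier storage theorems, ours concern representation with unrestricted weights, and they make no claim about what training finds.

\newpage
\appendix

\section{The Threshold Coin-Weighing Design}\label{app:design}

This appendix proves Lemma~\ref{lem:design}. As in the classical coin-weighing constructions, an alternating sum over the subsets of an address produces the triangular vanishing. We arrange that the surviving diagonal term is the probability mass function of a signed sum of integers. The Fourier argument familiar from local limit theorems then shows that this function is very close to a parabola near the origin.

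Put $q=2^\ell$ and $P=q^3$, and let $\nu(v)=\sum_i2^{i-1}v_i\in\{0,\dots,q-1\}$. Recall that $r=200\ell$, and that $\ell$ is large by \eqref{eq:scales}.

\subsection{Choice of Weights}

For odd integers $\omega_1,\dots,\omega_r\in[1,P]$ and $u\in Q_r$, define
\begin{align}
\varphi_u(\xi)=\prod_{i=1}^r\cos(\omega_iu_i\xi),\qquad\kappa(u)=\int_{\pi/(2P)}^{\pi/2}|\varphi_u(\xi)|\,\dd\xi.
\end{align}
Call $u$ \emph{good} if $\kappa(u)\le P^{-5}$, and \emph{bad} otherwise.

\begin{proposition}\label{prop:weights}
The weights can be chosen so that at most $2^r/q$ addresses are bad.
\end{proposition}

\begin{proof}
Choose the weights independently and uniformly from $\{1,3,\dots,P-1\}$, and choose $u$ uniformly and independently of them. For $0<\xi<\pi/2$,
\begin{align}
\E\cos(2\omega_i\xi)=\frac{\sin(2P\xi)}{P\sin(2\xi)}.
\end{align}
If $\pi/P\le2\xi\le\pi-\pi/P$, then $\sin(2\xi)\ge2/P$, and this expectation is at most $1/2$. If $\pi-\pi/P<2\xi<\pi$, it is negative because $P$ is even. For $\pi/(2P)\le\xi<\pi/2$ we therefore have
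\begin{align}
\E\cos^2(\omega_iu_i\xi)=\frac34+\frac14\,\E\cos(2\omega_i\xi)\le\frac78.
\end{align}
Independence and the Cauchy--Schwarz inequality give $\E|\varphi_u(\xi)|\le(7/8)^{100\ell}\le q^{-19}$. By Markov's inequality, $u$ is bad with probability at most $(\pi/2)q^{-19}P^5\le1/q$. Some choice of weights does at least as well as this average.
\end{proof}

We fix such weights from now on.

\subsection{A Local Parabola}

Fix a good address $u_0$. Let $\rho\in\{0,1\}$ be the parity of $|u_0|$, and define
\begin{align}
g(z)=\Pr\Bigl[\,\sum_{i:\,u_{0,i}=1}\epsilon_i\omega_i=z\Bigr],
\end{align}
where the $\epsilon_i$ are independent uniform signs.

\begin{proposition}\label{prop:parabola}
There are constants $\alpha$ and $\beta$ such that $R(z)=\alpha+\beta g(z)$ satisfies $|R(z)-z^2|\le1/(3q)$ for all integers $z\equiv\rho\pmod 2$ with $0\le z\le5q$.
\end{proposition}

\begin{proof}
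Write $\varphi=\varphi_{u_0}$. Since the weights are odd and $z\equiv\rho$, the function $\varphi(\xi)\cos(z\xi)$ is even and has period $\pi$. Fourier inversion gives
\begin{align}\label{eq:inversion}
g(z)=\frac2\pi\int_0^{\pi/2}\varphi(\xi)\cos(z\xi)\,\dd\xi.
\end{align}
With all integrals taken over $[0,\pi/2]$, put $M_0=\int\varphi$, $M_2=\int\varphi\,\xi^2$ and $M_4=\int|\varphi|\,\xi^4$. Splitting the last integral at $\pi/(2P)$,
\begin{align}
M_4\le\frac15\Bigl(\frac{\pi}{2P}\Bigr)^5+\Bigl(\frac\pi2\Bigr)^4P^{-5}\le9P^{-5}.
\end{align}
On $[0,\pi/(2P)]$ every factor of $\varphi$ is nonnegative. On the smaller interval $[0,1/(P\sqrt r)]$ we have $\varphi(\xi)\ge1-rP^2\xi^2/2\ge1/2$. Hence
\begin{align}
M_2\ge\frac{1}{6P^3r^{3/2}}-\Bigl(\frac\pi2\Bigr)^2P^{-5}\ge\frac{1}{7P^3r^{3/2}}.
\end{align}
Set $R(z)=(2M_0-\pi g(z))/M_2$. Substituting $|\cos x-1+x^2/2|\le x^4/24$ into \eqref{eq:inversion} yields
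\begin{align}
|R(z)-z^2|\le\frac{M_4z^4}{12M_2}\le\frac{63\,r^{3/2}(5q)^4}{12P^2}\le\frac{3300\,r^{3/2}}{q^2}\le\frac1{3q},
\end{align}
where the last step holds because $\ell$ is large.
\end{proof}

\subsection{Assembling the Design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For $j\in Q_r$ and $e\in\{0,1,4,5\}$, define
\begin{align}
Z_j(u)=\sum_{i=1}^r(-1)^{j_i}\omega_iu_i,\qquad\chi_{j,e}(u,v)=\one\bigl[Z_j(u)=4\nu(v)+e\bigr].
\end{align}
For an integer-valued affine function $a$, we have $\one[a=0]=\one[a+\frac12>0]-\one[a-\frac12>0]$. Thus each $\chi_{j,e}$ is a difference of two threshold functions. Let $\Thr$ consist of these at most $8\cdot2^r$ threshold functions, the $2^r$ functions $\one[u=u_0]$, and the indicators of all single points $(u_0,v)$ with $u_0$ bad. By Proposition~\ref{prop:weights}, there are at most $2^r$ functions of the last kind, so $|\Thr|\le10\cdot2^r$.

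If $u_0$ is bad, take $G_{u_0,v_0}=\one[u=u_0,\ v\ne v_0]$. Suppose now that $u_0$ is good, and let $\rho$, $g$ and $R$ be as above. For $e\in\{\rho,\rho+4\}$, put
\begin{align}
\Psi_e=\sum_{j\le u_0}(-1)^{|j|}\chi_{j,e}.
\end{align}
If $u\ge u_0$ fails, some coordinate $i$ has $u_{0,i}=1$ and $u_i=0$. Flipping $j_i$ then reverses the sign of a term without changing $Z_j(u)$, so $\Psi_e(u,v)=0$.

At $u=u_0$, write $\Omega=\sum_i\omega_iu_{0,i}$, so that $\Omega\equiv\rho\pmod2$. For $j\le u_0$ we have $Z_j(u_0)=\Omega-2\sum_i\omega_ij_i$. Because the weights are odd, every $j$ that contributes to $\Psi_e(u_0,v)$ satisfies
\begin{align}
|j|\equiv\sum_i\omega_ij_i=\frac{\Omega-e}{2}-2\nu(v)\equiv\frac{\Omega-e}{2}\pmod2.
\end{align}
All contributing terms therefore have the same sign, and this sign does not depend on $v$. It follows that
\begin{align}
\Psi_e(u_0,v)=(-1)^{(\Omega-e)/2}\,2^{|u_0|}\,g\bigl(4\nu(v)+e\bigr).
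\end{align}

Write $z=4\nu(v)+\rho$ and $z_0=4\nu(v_0)+\rho$. By the last display, some linear combination $H$ of $\Psi_\rho$, $\Psi_{\rho+4}$ and $\one[u=u_0]$ satisfies
\begin{align}
H(u_0,v)=R(z)-\frac{z_0}{4}\bigl(R(z+4)-R(z)-16\bigr)+z_0^2.
\end{align}
If $R(z)$ were exactly $z^2$, the right side would equal $(z-z_0)^2$. Since $z+4\le5q$ and $z_0\le4q$, Proposition~\ref{prop:parabola} bounds the discrepancy by $(1+z_0/2)/(3q)\le1$. Hence $H(u_0,v_0)\le1$, while $H(u_0,v)\ge15$ for $v\ne v_0$. The function
\begin{align}
G_{u_0,v_0}=H-H(u_0,v_0)\,\one[u=u_0]
\end{align}
lies in the span of $\Thr$ and has properties (i) and (ii).
\end{proof}

\end{document}
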